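\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{In-Context Universality of DeepOSets by Candidate Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural operators approximate maps between function spaces, such as the map from the data of a differential equation to its solution. In the in-context version of this task, one network must serve a whole class of operators, and it is told which one is meant only through example pairs. Chiu, Nambiar, Syed, Siegel and Braga-Neto proved that the DeepOSets architecture can do this uniformly over any compact class of continuous operators. In this work, we give a proof of their theorem, at full strength, that takes less than a page. The original argument rebuilds the unknown operator from local averages of the examples. Ours fixes finitely many candidate operators in advance and uses the examples only to discard the wrong ones. The encoder, branch and trunk are explicit, and there are no auxiliary lemmas. The proof also bounds the dimension of the pooled embedding by a covering number of the operator class.
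\end{abstract}

\section{Introduction}

Many computations in science require the same differential equation to be solved for a large number of inputs. Operator learning replaces the solver by a network that approximates the solution map \cite{chen,lu}. When the equation is itself partly unknown, one can train on a class of operators and specify the relevant one at inference time by a prompt of solved examples. This is in-context operator learning \cite{yang}.

Chiu et al.\ \cite{chiu} formulated universality for this problem and proved it for DeepOSets, an architecture that compresses the prompt into the mean of a feature map. The difficulty is that the feature dimension and all of the maps must be fixed before the operator, the examples, or even the number of examples is known. Their proof handles this by local averaging. It discretizes inputs and outputs with a partition of unity lemma, and transfers a balance condition on the prompt to the discretized inputs. It then builds a special open cover with a further partition of unity, forms normalized averages of the example outputs, and extends the quotients by Tietze's theorem. Finally, it tracks the error through two layers of averaging and an interpolation.

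We observe that the operator does not have to be rebuilt from the prompt. A compact class is approximated by a finite list of candidates, which can be stored in the network. The prompt is then needed only to test them, and the average loss of a candidate on the examples is exactly the kind of quantity that mean pooling computes. Some candidate always passes the test, and every candidate that passes is accurate. Any average of those that pass is therefore accurate as well.

\subsection{Our Contributions}
\begin{enumerate}
\item We give a \textit{short proof} of the universality theorem \cite[Theorem 5.1]{chiu}, restated with the same hypotheses and conclusion as Theorem \ref{thm:main}. The whole argument is in Appendix \ref{app:proof}. Beyond elementary facts about compact sets, it uses only the Stone--Weierstrass theorem, in a step that does not involve the prompt.
\item We show that the \textit{latent dimension} can be taken to be a covering number of the operator class (Remark \ref{rem:dim}).
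\end{enumerate}

\section{Related Work}

Neural network approximation of a single continuous operator is due to Chen and Chen \cite{chen}, and their theorem underlies DeepONet \cite{lu}. Polynomial approximation of continuous functionals goes back to Fr\'echet \cite{frechet}. Deriving such statements for operators from the Stone--Weierstrass theorem is also classical; see Boyd and Chua \cite{boyd}. We obtain our candidates in this way.

DeepOSets, which combines DeepSets \cite{zaheer} with DeepONet, was introduced in \cite{deeposets}. The closest work to ours is \cite{chiu}, which contains the only earlier proof of Theorem \ref{thm:main} that we know. We keep one idea from that proof, the count showing that each $\delta$-ball holds a fixed fraction of the examples. Mean-pooling networks \cite{pevny} and transformers \cite{furuya} are known to approximate continuous functions of a probability measure. Those results start from a given continuous prediction rule, whereas here the task is to produce such a rule, since a discretized prompt need not determine the operator.

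Discarding the hypotheses that contradict the data is an old principle, and the name candidate elimination is Mitchell's \cite{mitchell}. Learning by selection from a finite cover appears, for example, in Yatracos \cite{yatracos} and Benedek and Itai \cite{benedek}. In-context learning was interpreted as model selection by Li et al.\ \cite{li}. The mechanism nearest to ours is the post-ICL validation of Bai et al.\ \cite[Section 4.1]{bai}, in which a transformer evaluates finitely many predictors on examples in its prompt and combines those with small loss. What we add is the observation that this mechanism fits the DeepOSets form exactly and yields the uniform theorem of \cite{chiu} in a few lines.

\section{Formulation of the In-Context Multi-Operator Problem}\label{sec:setting}

We work in the setting of \cite{chiu}. Fix nonempty compact sets $K_1,K_2\subset\R^d$ and a nonempty compact set $V\subset C(K_1)$ of input functions. Spaces of continuous real functions carry the supremum norm. Write $\cO$ for the space of continuous maps $G:V\to C(K_2)$, with
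\[
\|G\|_{\cO}=\sup_{u\in V}\,\sup_{y\in K_2}|G(u)(y)|.
\]
The evaluation map $(G,u,y)\mapsto G(u)(y)$ is jointly continuous, because
\[
|G'(u')(y')-G(u)(y)|\le\|G'-G\|_{\cO}+\|G(u')-G(u)\|+|G(u)(y')-G(u)(y)|.
\]
In particular, $\cO$ is isometrically a subspace of $C(V\times K_2)$.

A \textit{grid} in $K_1$ is a finite list $\bx=(x_1,\dots,x_k)$ of its points, and $u(\bx)$ denotes $(u(x_1),\dots,u(x_k))$. The same notation applies to a grid $\by=(y_1,\dots,y_n)$ in $K_2$. A prompt for $G$ consists of the pairs $(u_i(\bx),G(u_i)(\by))$, $1\le i\le m$, where the inputs $u_i$ are spread over $V$ in the following sense.

\begin{definition}[$(\delta,C)$-discretization \cite{chiu}]\label{def:disc}
For $\delta>0$ and $C>1$, we call $u_1,\dots,u_m\in V$ a $(\delta,C)$-discretization of $V$ if
\begin{equation}\label{eq:balance}
\#\{i:u_i\in B(u,\delta/2)\}<C\,\#\{i:u_i\in B(v,\delta)\}\qquad\text{for all }u,v\in V.
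\end{equation}
\end{definition}

Here $B(u,r)$ is the ball of radius $r$ about $u$. Our proof applies whether balls are open or closed, and whether or not the $u_i$ may repeat.

\section{The DeepOSets Architecture with Mean Pooling}

A DeepOSets model has an encoder $\Phi:\R^{k+n}\to\R^N$, a branch $\rho:\R^{k+N}\to\R^M$ and a trunk $\Psi:\R^d\to\R^M$. It first reduces the prompt to the pooled vector
\begin{equation}\label{eq:pool}
h=\frac1m\sum_{i=1}^m\Phi\bigl(u_i(\bx),G(u_i)(\by)\bigr)\in\R^N.
\end{equation}
Given a query function $u_q\in V$ and a point $x_q\in K_2$, it then predicts $G(u_q)(x_q)$ by the inner product $\Psi(x_q)\cdot\rho(u_q(\bx),h)$.

\section{Universality of DeepOSets by Candidate Elimination}

We now state the theorem and describe the model that proves it.

\begin{theorem}[Uniform universality; Chiu et al.\ \cite{chiu}]\label{thm:main}
Let $\cK\subset\cO$ be compact, let $\varepsilon>0$ and let $C>1$. One can choose $\delta>0$, integers $N,M\ge1$, grids $\bx=(x_1,\dots,x_k)$ in $K_1$ and $\by=(y_1,\dots,y_n)$ in $K_2$, and continuous maps $\Phi:\R^{k+n}\to\R^N$, $\rho:\R^{k+N}\to\R^M$ and $\Psi:\R^d\to\R^M$ with the following property. For every $(\delta,C)$-discretization $u_1,\dots,u_m$ of $V$, every $u_q\in V$ and every $x_q\in K_2$,
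\[
\sup_{G\in\cK}\left|G(u_q)(x_q)-\Psi(x_q)\cdot\rho\left(u_q(\bx),\frac1m\sum_{i=1}^m\Phi\bigl(u_i(\bx),G(u_i)(\by)\bigr)\right)\right|<\varepsilon.
\]
\end{theorem}

\begin{remark}\label{rem:dim}
If $\cK$ is covered by $N$ balls of radius $\varepsilon/8$ in $\cO$, then the theorem holds with this $N$: in the proof, take one candidate within $\varepsilon/8$ of each center. Thus a class of $r$ operators needs at most $r$ latent coordinates. A class with a Lipschitz parameterization by a bounded subset of $\R^s$ needs $O(\varepsilon^{-s})$. The construction in \cite{chiu} instead uses $n+1$ coordinates for each point of a net of the discretized input set.
\end{remark}

\begin{proof}[Overview of the proof]
The complete argument is in Appendix \ref{app:proof}. We choose finitely many polynomial candidates so that every $G\in\cK$ is within $\varepsilon/4$ of one of them. The trunk lists the monomials in the evaluation point, and the branch stores the coefficients of each candidate.

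The $j$th coordinate of the encoder is a penalty, charged when candidate $j$ misses an example by more than $\varepsilon/4$. The branch averages over the candidates whose mean penalty is below $1$. A candidate within $\varepsilon/4$ of $G$ pays nothing, so it survives. A candidate that is wrong by $3\varepsilon/4$ at the query is wrong by $\varepsilon/2$ on all nearby examples. These make up a fixed fraction of the prompt, so that candidate is eliminated. The error of the prediction is therefore at most $3\varepsilon/4$.
\end{proof}

As in \cite{chiu}, the three maps can be replaced by neural networks. For any continuous non-polynomial activation, networks with one hidden layer approximate every continuous map between Euclidean spaces uniformly on compact sets \cite{leshno}. The pairs $(u(\bx),G(u)(\by))$ with $u\in V$ and $G\in\cK$ form a compact set. Approximating $\Phi$ on it within $\tau\le1$ moves the mean \eqref{eq:pool} by at most $\tau$ and keeps it in a fixed closed ball $Z$, whatever $m$ is. Since $\rho$ is uniformly continuous on $\{u(\bx):u\in V\}\times Z$ and $\Psi$ is bounded on $K_2$, the change in the prediction tends to zero uniformly with $\tau$. Approximating $\rho$ and $\Psi$ closely enough on these two compact sets then keeps the total error below $\varepsilon$.

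\section{Discussion and Limitations}

The proof is short because the example outputs are never interpolated. They are only compared with candidates that are already defined for every query. Hence there is no reconstruction from the grids, no partition of unity on the inputs or outputs, and nothing to extend. Condition \eqref{eq:balance} is used once, in $V$ itself, so it need not be transferred to the grid. The single normalization is harmless because one candidate has zero penalty.

We obtain no bound on the grid sizes, on $M$, or on the network widths. Also, Remark \ref{rem:dim} is an improvement only when the operator class is small. For a very rich class, its covering number can exceed the latent dimension used in \cite{chiu}.

\section{Conclusion}

A mean-pooled encoder can record how well each of finitely many operators fits a prompt, and a branch map can average those that fit. Compactness makes a finite list sufficient, and a balanced prompt exposes every inaccurate member of the list. Together these facts give the uniform in-context universality of DeepOSets.

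\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We use the Stone--Weierstrass theorem in its textbook form \cite[Theorem 7.32]{rudin}: if $S$ is a compact metric space, then every subalgebra of $C(S)$ that contains the constants and separates points is dense. We write $s_+=\max\{s,0\}$.

\begin{proof}
Assume that $\cK$ is nonempty, and put $\eta=\varepsilon/4$.

\medskip\noindent\textbf{The candidates.}
The functions $(u,y)\mapsto P(u(\bx),y)$, with $\bx$ any grid in $K_1$ and $P$ any polynomial, form a subalgebra of $C(V\times K_2)$. It contains the constants and separates points, so it is dense. Since $\cK$ is a compact subset of $C(V\times K_2)$, it is covered by finitely many open $\eta$-balls centered at such functions. Merge their grids into one grid $\bx$, call the polynomials $P_1,\dots,P_N$, and set
\[
e_j(G,u,y)=|G(u)(y)-P_j(u(\bx),y)|.
\]
Thus each $G\in\cK$ has an index $j_0$ with $e_{j_0}(G,u,y)<\eta$ for all $u\in V$ and $y\in K_2$.

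\medskip\noindent\textbf{The model.}
The functions $e_1,\dots,e_N$ are uniformly continuous on the compact set $\cK\times V\times K_2$. Choose $\delta>0$ so that each of them changes by at most $\eta$ when $u$ and $y$ each move by at most $\delta$. Let $\by$ be a grid in $K_2$ that comes within $\delta$ of every point of $K_2$, and cover $V$ by $t$ balls of radius $\delta/2$ centered in $V$.

Let $\Psi(y)\in\R^M$ list the monomials in $y$ up to a large enough degree that $P_j(a,y)=\Psi(y)\cdot p_j(a)$ for polynomial maps $p_j:\R^k\to\R^M$. For $a\in\R^k$, $b\in\R^n$ and $z\in\R^N$, define $\Phi=(\Phi_1,\dots,\Phi_N)$ and $\rho$ by
\[
\Phi_j(a,b)=\frac{Ct}{\eta}\,\max_{1\le l\le n}\bigl(|b_l-P_j(a,y_l)|-\eta\bigr)_+,
\qquad
\rho(a,z)=\frac{\sum_{j=1}^N(1-z_j)_+\,p_j(a)}{\max\bigl\{1,\ \sum_{j=1}^N(1-z_j)_+\bigr\}}.
\]
All three maps are continuous everywhere.

\medskip\noindent\textbf{The error.}
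Fix $G\in\cK$, $u_q\in V$, $x_q\in K_2$ and a $(\delta,C)$-discretization $u_1,\dots,u_m$, and let $h$ be the pooled vector \eqref{eq:pool}. Then $h_{j_0}=0$, so $\sum_j(1-h_j)_+\ge1$. The prediction $\Psi(x_q)\cdot\rho(u_q(\bx),h)$ is therefore a convex combination of the values $P_j(u_q(\bx),x_q)$ for which $h_j<1$.

Suppose that $e_j(G,u_q,x_q)\ge3\eta$. Let $I=\{i:u_i\in B(u_q,\delta)\}$ and pick $y_l$ within $\delta$ of $x_q$. For each $i\in I$, the choice of $\delta$ gives $e_j(G,u_i,y_l)\ge2\eta$, and hence $\Phi_j(u_i(\bx),G(u_i)(\by))\ge Ct$. Summing \eqref{eq:balance}, with $v=u_q$, over the $t$ balls that cover $V$ gives $m\le Ct\,|I|$. Since $\Phi_j\ge0$, we obtain
\[
h_j\ge\frac{Ct\,|I|}{m}\ge1.
\]
So every value in the convex combination lies within $3\eta$ of $G(u_q)(x_q)$, and the prediction does too. The supremum of the error over $G\in\cK$ is thus at most $3\eta<\varepsilon$.
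\end{proof}

\end{document}
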